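# The Value of Feedback in Decentralized Quickest Change Detection With Dependent Sensors and Local Memory

Claude

*Autonomous unpublished manuscript*

*Abstract*—Decentralized quickest change detection is studied for observations that are independent over time but dependent across sensors. The sensors have full local memory and finite message alphabets, the change time is geometric, and the two observation laws are equivalent with finite divergence. The delay is evaluated to first order as the false alarm probability $\alpha$ vanishes. It is shown that feedback is useless if and only if the system without feedback already matches the centralized system. For smooth positive densities satisfying an integrability condition, this happens exactly when the log-likelihood ratio is additive across sensors. For two sensors with arbitrary dependence, the optimal delay with feedback is given by a single-letter formula, up to the time needed to transmit $\log_2(1/\alpha)$ bits. For any number of independent Gaussian sensors that become correlated at the change, the optimal information rates with and without feedback are found in the limit of weak correlation. With scalar observations and binary messages, these limits are $15/16$ and $9/16$ of the centralized rate for every correlation pattern.

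*Index Terms*—Dependent observations, distributed hypothesis testing, feedback, multisensor systems, quickest change.

## I. INTRODUCTION

In many monitoring applications, a disruption alters the way in which measurements at different locations move together. A new source may add a common component to the outputs of an array, or a fault may couple two parts of a structure. Such a change may be invisible at every individual sensor. When the sensors can send only a few bits at a time, it is then natural to ask whether they should hear each other's messages.

Veeravalli [1] solved the Bayesian decentralized change detection problem for conditionally independent sensors that retain only past messages. He found numerically that feedback was of little use, and suggested that independence was the reason. He left open whether past messages are more useful when the observations are dependent.

The independent case is now well understood. With restricted local memory, constant quantizers are optimal to first order [2], [3]. With full local memory, centralized performance is attained without feedback, to first order [2] and even with bounded loss [4]. Related conclusions hold for testing with many sensors [5]. With restricted memory, feedback has no first-order value even under dependence (see Remark 1). We therefore consider dependent sensors with full local memory.

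This case is harder because it contains distributed hypothesis testing [6], [7]. For general laws, good coding schemes are available [7]–[9], but matching converses require special structure. The main examples are testing against independence, with one-way [6] or two-terminal interactive [10] communication, and the one-way settings of [11] and [12]. Low-rate limits for estimating a correlation are found in [13]. Without feedback, even two-sensor testing against independence leads to a multi-letter form of the double-sided information bottleneck [14].

We formulate the problem in Section II and reduce it to block coding in Section III. In Section IV, we give single-letter upper and lower bounds for two sensors with feedback. They require no structure on the dependence, and their ratio tends to one for weak changes. In Section V, we determine when feedback is useful for any number of sensors. For smooth models, it is useful exactly when the disruption *changes* the interaction between the sensors. In Section VI, we find the size of the gain for weakly correlated Gaussian networks.

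## II. PROBLEM FORMULATION

1) The change time satisfies $\mathsf P\{\Gamma=k\}=\rho(1-\rho)^{k-1}$ for $k\ge1$, where $0<\rho<1$. We set $\bar\rho=-\ln(1-\rho)$.

2) There are $N\ge2$ sensors, and sensor $\ell$ observes $X_{\ell,k}\in\mathbb R^d$ at time $k$. Given $\Gamma$, the vectors $(X_{1,k},\dots,X_{N,k})$ are independent over time, with law $P_0$ for $k<\Gamma$ and $P_1$ for $k\ge\Gamma$. These laws are mutually absolutely continuous. We write $L=\ln(dP_1/dP_0)$ and assume that the Kullback–Leibler divergence $\theta_c=\mathrm{KL}(P_1\|P_0)$ is positive and finite.

3) Sensor $\ell$ sends a symbol $U_{\ell,k}$ from an alphabet of size $D_\ell\ge2$. We set $R_\ell=\ln D_\ell$.

4) *Without feedback*, $U_{\ell,k}$ is a function of $X_{\ell,1},\dots,X_{\ell,k}$. *With feedback*, it may also depend on all messages sent before time $k$. A shared random seed, independent of the data, is allowed in both cases.

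5) The fusion center selects a stopping time $\tau$ based on the messages and the seed. Its performance indexes are $P_{\rm FA}=\mathsf P\{\tau<\Gamma\}$ and $E_{\rm DD}=\mathsf E(\tau-\Gamma)^+$.

6) We also use $P_i$ and $E_i$ for the case in which all observations have law $P_i$. Unmarked expectations $E$, entropies, and mutual informations are under $P_1$, in nats.

Note that
$$P_{\rm FA}=E_0(1-\rho)^\tau. \tag{1}$$
Let $E^*_{\rm DD}(\alpha)$ be the infimum of $E_{\rm DD}$ subject to $P_{\rm FA}\le\alpha$. The *upper and lower information rates* of an information structure are the upper and lower limits of
$$|\ln\alpha|/E^*_{\rm DD}(\alpha)-\bar\rho\qquad\text{as }\alpha\to0.$$
Thus a rate $\theta$ corresponds to a delay of $|\ln\alpha|/(\theta+\bar\rho)$ to first order. The centralized rate is $\theta_c$ [3]. Without feedback, the two rates are denoted by $\theta^+_{\rm nf}$ and $\theta^-_{\rm nf}$. With feedback, they will be seen to have a common value $\theta_{\rm fb}$. We call feedback *useless* if $\theta^-_{\rm nf}=\theta_{\rm fb}$, that is, if the ratio of the two optimal delays tends to one.

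We use two known facts repeatedly. The first is the *product property*: given the observations and the seed, the probability of a message transcript is a product of functions of the individual sensors' observations.

The second is the strong functional representation lemma (SFRL) [15]. If $I=I(X;V|S)<\infty$, then $V$ can be generated as a function of $(X,S,Z)$, with $Z$ independent of $(X,S)$, so that
$$H(V|S,Z)\le I+\ln(I+1)+4. \tag{2}$$

## III. REDUCTION TO BLOCK CODES

In a *block code* of length $n$, each sensor holds $n$ observations and sends at most $n$ symbols. With feedback, the symbols are sent in finitely many rounds on a fixed schedule, and may depend on earlier rounds. Without feedback there is one round.

The *rate* of the code is $1/n$ times the divergence between the laws of its transcript under $P_1$ and $P_0$, given the seed. The seed can be fixed without lowering the rate. By data processing, the rate is at least $\theta-o(1)$ if some event determined by the transcript and the seed has $P_1$-probability $1-o(1)$ and $P_0$-probability at most $e^{-n\theta+o(n)}$.

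**Lemma 1:** In either information structure, the lower information rate is at least the rate $\theta$ of any block code.

*Proof:* Divide time into frames of length $n$, and send round $s$ of block $j$ in frame $j+s$. Let $\Lambda_j$ be the likelihood ratio of the $j$th transcript, and put
$$S_j=\sum_{i\le j}2^{-i}\Lambda_i\cdots\Lambda_j.$$
Stop on receiving the first block with $S_j\ge(1-\rho)^{nj}/\alpha$. Under $P_0$, the sequence $S_j+2^{-j}$ is a nonnegative martingale with mean one. Hence (1) gives $P_{\rm FA}\le\alpha$.

Let $i$ be the first block consisting of post-change observations. We stop no later than the first $j$ for which
$$\sum_{s=i}^j(\ln\Lambda_s+n\bar\rho)\ge|\ln\alpha|+i\ln2.$$
The summands are bounded and $\mathsf E\Gamma<\infty$. Wald's identity therefore gives $E_{\rm DD}\le|\ln\alpha|/(\theta+\bar\rho)+O(1)$. $\square$

**Lemma 2:** Let $\theta\ge0$ be smaller than the upper information rate of a structure. For every integer $t\ge1$, that structure admits a deterministic policy with a bounded stopping time $T$ such that $ET\ge t$ and the transcript up to $T$ has divergence at least $\theta ET$.

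*Proof:* Suppose this fails for some $t$. By considering $T+t$, we see that every boundedly stopped transcript has divergence at most $\theta(ET+t)$.

Take a policy with $P_{\rm FA}\le\alpha$ and finite delay, and let $\Gamma=k$. Condition on the seed and the first $k-1$ observations, and apply this bound to $T=\min\{(\tau-k+1)^+,n\}$. By (1), the function
$$f=(|\ln\alpha|-\bar\rho\tau)\,\mathbb I\{\tau<k+n\}$$
satisfies $E_0e^f\le2$. The variational formula for divergence gives, as $n\to\infty$,
$$(\theta+\bar\rho)\,\mathsf E[(\tau-k)^+\mid\Gamma=k]\ge|\ln\alpha|-\bar\rho k-\theta(t+1)-\ln2.$$
Averaging over $k$ shows that the upper information rate is at most $\theta$, a contradiction. $\square$

With feedback, every sensor knows $T$. Copies of the policy in Lemma 2 can then be run consecutively for $n$ steps. By Wald's identity, this is a block code of rate at least $\theta-o(1)$. Together with Lemma 1, this proves that $\theta_{\rm fb}$ exists and that
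$$\theta^+_{\rm nf}\le\theta_{\rm fb}=\sup\{\text{rates of block codes with feedback}\}\le\theta_c. \tag{3}$$

*Remark 1:* Lemma 2 also applies to the restricted local memory of [1]. There, the chain rule bounds the divergence by $ET$ times the supremum of the one-step divergences. Constant quantizers approach this bound, so feedback has no first-order value in that structure, with or without independence.

## IV. THE OPTIMAL DELAY FOR TWO SENSORS WITH FEEDBACK

Let $(X,Y)$ be a single pair of observations. A *conversation* is an exchange of finitely many finite-valued messages between the two sensors, using shared and private randomness. Let $W$ consist of the messages and the shared randomness. Define
$$e(W)=\sup_{a,b}\Big\{E_1[a(X,W)+b(Y,W)]-\ln E_0\,e^{a(X,W)+b(Y,W)}\Big\}, \tag{4}$$
where $a$ and $b$ are bounded. Equivalently,
$$e(W)=\min\big\{\mathrm{KL}(\tilde P\|P_0^{XYW}):\ \tilde P^{XW}=P_1^{XW},\ \tilde P^{YW}=P_1^{YW}\big\}. \tag{5}$$
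Indeed, the minimum is a convex lower semicontinuous function of the two prescribed marginals, and its conjugate is $\ln E_0e^{a+b}$. The functional (5) goes back to Han [7]. Let
$$\Theta=\sup\{e(W):\ I(X;W|Y)\le R_1,\ I(Y;W|X)\le R_2\}.$$

**Theorem 1:** For $N=2$,
$$\frac1\Theta\le\frac1{\theta_{\rm fb}}\le\frac1\Theta+\frac1{R_1+R_2}. \tag{6}$$

Consequently, the optimal delay with feedback satisfies
$$\frac{1}{\Theta+\bar\rho}\le\lim_{\alpha\to0}\frac{E_{\rm DD}^*(\alpha)}{|\ln\alpha|}\le\frac1{\Theta+\bar\rho}+\frac1{R_1+R_2}.$$
The gap corresponds to the time the sensors need to send $|\ln\alpha|$ nats. Since $\Theta\le\theta_c$, we also have
$$1\le\Theta/\theta_{\rm fb}\le1+\theta_c/(R_1+R_2).$$
The formula is thus asymptotically exact as $\theta_c\to0$, however strong the dependence between the sensors.

### A. Proof of the Converse

Let $\Pi$ be the transcript of a deterministic block code on $(X^n,Y^n)$. We use the embedding familiar from information complexity [16].

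Given one pair of observations, the sensors place it in position $i$. They draw $X_{<i}$ and $Y_{>i}$ from the $P_1$-marginals with shared randomness. They then privately draw $X_{>i}$ given $Y_{>i}$, and $Y_{<i}$ given $X_{<i}$, according to $P_1$. Running the code gives a conversation $W_i=(\Pi,X_{<i},Y_{>i})$.

Under $P_1$, the product property implies
$$X_i\perp Y_{<i}\mid(Y_i,W_i),\qquad Y_i\perp X_{>i}\mid(X_i,W_i). \tag{7}$$
Therefore
$$\sum_iI(X_i;W_i|Y_i)=\sum_iI(X_i;\Pi|X_{<i},Y^n)=I(X^n;\Pi|Y^n)\le nR_1,$$
and similarly for the other sensor. Choosing $i$ uniformly with shared randomness and using (5), we get $\sum_ie(W_i)\le n\Theta$.

Let $\tilde P_i$ attain (5) for $W_i$, and let $g_i(X_i,Y_i,W_i)$ be its density relative to $P_1$. The marginal constraints and (7) give
$$E[g_i\mid X_{<i},Y^n,\Pi]=1,\qquad E[g_i\mid X^n,Y_{>i},\Pi]=1. \tag{8}$$
Define $d\tilde P=g_1\cdots g_n\,dP_1$ on the whole block.

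When a function of $(X_i,Y_i,W_i)$ is integrated against $\tilde P$, the first identity in (8) removes $g_n,\dots,g_{i+1}$ in turn. The second then removes $g_1,\dots,g_{i-1}$ in turn. Thus $\tilde P$ is a probability measure with marginals $\tilde P_i$, and it gives $\Pi$ the same law as $P_1$ does. By data processing,
$$\mathrm{KL}(P_1^\Pi\|P_0^\Pi)\le\mathrm{KL}(\tilde P\|P_0)=\sum_i\tilde E[\ln g_i+L(X_i,Y_i)]=\sum_ie(W_i).$$
Hence $\theta_{\rm fb}\le\Theta$ by (3). This argument also applies to $N$ sensors merged into two groups, with their rates added.

### B. Proof of Achievability

Fix a feasible conversation and functions $a,b$ whose value in (4) is $v>0$. We combine quantization and binning, as in [8], with a final check of the decoded messages.

Simulate the conversation on groups of $k$ samples, applying the SFRL to each message. Suppose that the first sensor sends $V$ after the past $S$, where all variables now refer to a group. Since $Z$ is independent of $(X,Y,S)$, we have $I(V;Y|S,Z)\ge I(V;Y|S)$. Thus
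$$H(V|Y,S,Z)\le I(X;V|S)-I(Y;V|S)+O(\ln k)=I(X;V|Y,S)+O(\ln k).$$
The leading terms sum, over this sensor's messages, to at most $kR_1$. The same argument applies to the second sensor.

Fix $\delta>0$, take $k$ large, and apply Slepian–Wolf binning to many groups, round by round. On $n$ samples, each sensor uses at most $(1+\delta)n$ symbols. Under $P_1$, the probability of a decoding error tends to zero.

Each sensor now has its own version of the transcript. If the versions agree, then by induction on the rounds both equal the error-free sequence $W_1,\dots,W_n$. Each sensor sends $\lceil nv/(R_1+R_2)\rceil$ symbols of an independent random hash of its version. If the versions differ, both hashes match with probability at most $e^{-nv}$.

Finally, the first sensor reports whether the received hash matches and $\sum_ia(X_i,W_i)\ge n(E_1a-\delta)$. The second does the same with $b$. Both reports are positive with $P_1$-probability tending to one. By the Chernoff bound, the $P_0$-probability is at most $e^{-nv}+e^{-n(v-2\delta)}$.

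Padding with unused observations gives a block code of length $n(1+\delta+v/(R_1+R_2))+O(1)$. Letting $\delta\to0$, we obtain
$$\theta_{\rm fb}\ge\frac{v}{1+v/(R_1+R_2)}.$$
Letting $v\to\Theta$ proves (6). $\square$

## V. WHEN IS FEEDBACK USEFUL?

We now return to an arbitrary number of sensors.

### A. A General Dichotomy

**Theorem 2:** If $\theta^+_{\rm nf}<\theta_c$, then $\theta_{\rm fb}>\theta^+_{\rm nf}$. Consequently, feedback is useless if and only if $\theta^-_{\rm nf}=\theta_c$.

*Proof:* The idea is that, with feedback, the sensors can take turns acting as the fusion center.

Products of finite partitions generate the Borel sets. Hence there are finite single-sample quantizers whose joint output has divergence $\theta_1>\theta^+_{\rm nf}$. Suppose that each output can be sent in $s$ symbols. In particular, $\theta^+_{\rm nf}\ge\theta_1/s>0$.

Fix $0<\theta<\theta^+_{\rm nf}$, a number $\delta>0$, and an integer $b>2/\delta$. Take the policy without feedback supplied by Lemma 2, with $ET\ge b/\delta$.

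For a given sensor $\ell$, run consecutive copies of this policy for $n$ steps as follows. The other sensors transmit as usual. Sensor $\ell$ computes its messages but does not send them. Through feedback, it knows the entire transcript. Once every $b$ steps, it announces whether the current copy has ended, in which case a new copy starts.

Let $J=\lfloor(1-\delta)n/(ET+b)\rfloor$. At the end, sensor $\ell$ reports whether the first $J$ copies were completed with total log-likelihood ratio at least $(1-\delta)J\theta ET$. This event has $P_1$-probability tending to one, and $P_0$-probability at most $e^{-(1-\delta)J\theta ET}$. We obtain a code of rate at least $(1-3\delta)\theta-o(1)$ in which sensor $\ell$ sends at most $\delta n$ symbols.

Use one such code for each $\ell$, on disjoint samples. Every sensor then has $(1-\delta)n$ spare symbols, with which it sends the quantized values of $\lfloor(1-\delta)n/s\rfloor$ further samples. Letting $n\to\infty$, $\delta\to0$, and $\theta\to\theta^+_{\rm nf}$ gives
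$$\theta_{\rm fb}\ge\theta^+_{\rm nf}+\frac{\theta_1-\theta^+_{\rm nf}}{Ns+1}.$$
The last assertion of the theorem follows from (3). $\square$

### B. Smooth Observation Models

**Theorem 3:** Suppose that $P_0$ and $P_1$ have positive continuous densities $p_0,p_1$ on $\mathbb R^{Nd}$, that $L$ is twice continuously differentiable, and that each function $L(0,\dots,x_\ell,\dots,0)$ is $P_1$-integrable.

i) If $L(x)=\sum_\ell L_\ell(x_\ell)$, then $\theta^-_{\rm nf}=\theta_{\rm fb}=\theta_c$.

ii) Otherwise, $\theta^+_{\rm nf}<\theta_{\rm fb}<\theta_c$ for all finite alphabet sizes.

*Proof:* For i), we use local tests as in [2]. Each sensor reports whether its block average of $L_\ell$ exceeds $E_1L_\ell-\delta$. All reports are positive with $P_1$-probability tending to one, and with $P_0$-probability at most $e^{-n(\theta_c-N\delta)}$. Lemma 1 applies.

For ii), it suffices by Theorem 2 to prove that $\theta_{\rm fb}<\theta_c$. Some mixed derivative of $L$, involving two different sensors, is nonzero on a compact box $B$. Let $X$ be the observation of one of these sensors, and let $Y$ collect all the other observations. By Section IV-A, we need only bound $e(W)$ away from $\theta_c$, uniformly over feasible conversations.

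Given $W$, draw independent copies $(X,Y)$ and $(X',Y')$ from $P_1(\cdot|W)$. Condition on $W,X,X'$ and the unordered pair $\{Y,Y'\}$. Two pairings remain. By the product property, their log odds under $P_i(\cdot|W)^{\otimes2}$ are
$$\delta_i=\ln\frac{p_i(X,Y)\,p_i(X',Y')}{p_i(X,Y')\,p_i(X',Y)}.$$
Let $\psi$ be the divergence between the Bernoulli laws with log odds $\delta_1$ and $\delta_0$.

Redraw the pairing with log odds $\delta_0$. By symmetry, each copy keeps its $(X,W)$ and $(Y,W)$ marginals. By the chain rule, the conditional divergence of the two copies from $P_0(\cdot|W)^{\otimes2}$ falls by $E\psi$. Divergence from a product measure is superadditive, so (5) gives
$$e(W)\le\theta_c-\tfrac12E\psi. \tag{9}$$

The function $\delta_1-\delta_0$ has a nonvanishing mixed derivative on $B^2$. Its zero set there is therefore null, and $\psi>0$ almost everywhere on $B^2$. By Jensen's inequality, both copies lie in $B$ with probability at least $P_1(B)^2$.

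On this event, their law is dominated by the two-copy law $\Lambda_B$ constructed from $P_1(\cdot|B)$. Moreover,
$$\mathrm{KL}\big(\Lambda_B\|P_1(\cdot|B)^{\otimes2}\big)\le I(X,Y;W|B)\le\frac{\sum_\ell R_\ell}{P_1(B)}+I(X;Y|B)<\infty.$$
Here we used $I(X,Y;W)\le I(X;W|Y)+I(Y;W|X)+I(X;Y)$.

This bound does not depend on $W$. Hence $\Lambda_B\{\psi<\eta\}\to0$ as $\eta\to0$, uniformly in $W$. For a fixed small $\eta$, we get $E\psi\ge\eta P_1(B)^2/2$, and (9) completes the proof. $\square$

For nondegenerate Gaussian laws, Theorem 3 says that feedback is useless exactly when the off-diagonal blocks of the inverse covariance matrix do not change. In particular, it is useless for a mean shift in correlated noise.

## VI. WEAKLY CORRELATED GAUSSIAN SENSORS

Let
$$P_0=\mathcal N(0,I),\qquad P_1=\mathcal N(0,I+\varepsilon H),$$
where $H\neq0$ is symmetric, $\|H\|\le1$, and its $d\times d$ blocks satisfy $H_{\ell\ell}=0$. For matrices $M_1,\dots,M_N$ of order $nd$, let $H_{\ell j}$ act as $H_{\ell j}\otimes I_n$ and define
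$$\Phi(M)=\frac1n\sum_{j<\ell}\operatorname{Tr}(M_\ell H_{\ell j}M_jH_{\ell j}^\top).$$
Then $2\theta_c/\varepsilon^2\to\Phi(I)$ as $\varepsilon\to0$. Let $\mathcal C_n$ be the set of tuples $C$ with
$$0\prec C_\ell\preceq I_{nd},\qquad \det C_\ell\ge D_\ell^{-2n}.$$

**Theorem 4:** For fixed $H$ and alphabet sizes, as $\varepsilon\to0$ and uniformly in $\rho$,
$$2\theta_{\rm fb}/\varepsilon^2\to F_{\rm fb}:=\Phi(I)-\min_{C\in\mathcal C_1}\Phi(C), \tag{10}$$
$$2\theta^\pm_{\rm nf}/\varepsilon^2\to F_{\rm nf}:=\sup_n\max_{C\in\mathcal C_n}\Phi(I-C). \tag{11}$$

The converses are proved in the Appendix.

### A. Proof of Achievability

By continuity, it suffices to consider $C\in\mathcal C_n$ with strict determinant constraints. Put $M=I-C$. For a block $X_\ell$ of $n$ observations, let
$$m_\ell=M_\ell X_\ell+(M_\ell-M_\ell^2)^{1/2}Z_\ell,\qquad x_\ell=X_\ell-m_\ell,$$
with independent standard Gaussian $Z_\ell$. Then $m_\ell$ and $x_\ell$ are independent, with covariances $M_\ell$ and $C_\ell$, and $I(X_\ell;m_\ell)<nR_\ell$. By (2) and the law of large numbers, the $m_\ell$ of many blocks can be conveyed exactly, except for a flagged overflow of vanishing probability.

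Without feedback, use the statistic $S=\sum_{j<\ell}m_\ell^\top H_{\ell j}m_j$. With feedback, use
$$S=\sum_{j<\ell}\big(X_\ell^\top H_{\ell j}X_j-x_\ell^\top H_{\ell j}x_j\big)=\sum_\ell\ \sum_{j\ne\ell}(X_\ell-m_\ell/2)^\top H_{\ell j}m_j.$$
Sensor $\ell$ can compute the $\ell$th inner sum, and reports in one bit whether its average is at least its $P_1$-mean minus a small tolerance. Without feedback, the fusion center applies this test to $S$ itself.

Let $\varphi=\Phi(M)$ without feedback and $\varphi=\Phi(I)-\Phi(C)$ with feedback. Direct calculation gives
$$E_0S=0,\qquad\operatorname{Var}_0S=n\varphi,\qquad E_1S=\varepsilon n\varphi.$$
By the Chernoff bound, the codes approach a rate of at least
$$(\varepsilon E_1S-\ln E_0e^{\varepsilon S})/n=\varepsilon^2\varphi/2+O(\varepsilon^3).$$
Lemma 1 completes the proof. $\square$

### B. Examples

*Example 1:* For scalar observations,
$$F_{\rm fb}=\sum_{j<\ell}H_{\ell j}^2\big(1-D_j^{-2}D_\ell^{-2}\big),\qquad F_{\rm nf}=\sum_{j<\ell}H_{\ell j}^2\big(1-D_j^{-2}\big)\big(1-D_\ell^{-2}\big).$$
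The first formula is immediate, and the second is attained at $n=1$.

To see that larger $n$ cannot help, note that $g(r)=(1-e^{-r})^2$ is convex on $[0,\ln2]$ and concave thereafter. Its tangent at any $r_0\ge\ln4$ is nonnegative at zero, since $e^{r_0}\ge1+2r_0$. The tangent therefore lies above $g$ on $[0,\infty)$. Taking $r_0=2R_\ell$ gives $\operatorname{Tr}(I-C_\ell)^2\le n(1-D_\ell^{-2})^2$, and the Cauchy–Schwarz inequality finishes the argument.

With binary messages, the limiting rates are thus $15/16$ and $9/16$ of the centralized rate, for every $N$ and $H$. When $\rho=o(\varepsilon^2)$, feedback reduces the first-order delay by 40% in this limit.

*Example 2:* The gain is unbounded for vector observations, even with binary messages. Let $d=N-1$. For each $\ell\ge2$, let $H$ couple coordinate $\ell-1$ of sensor 1 to the first coordinate of sensor $\ell$, with weight one. Then
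$$\Phi(I-C)\le\operatorname{Tr}(I-C_1)/n\le2\ln2,$$
so $F_{\rm nf}\le2\ln2$. On the other hand, $F_{\rm fb}\ge3(N-1)/4$.

## VII. CONCLUSION

We have determined when feedback has first-order value for dependent sensors with full local memory. For smooth models, the property that makes feedback useless is additivity of the log-likelihood ratio. The independence assumed in [1] is a special case.

Some questions remain. Theorem 1 leaves a gap for strong changes, and it does not bound the number of rounds in a conversation. For three or more sensors, we have evaluated a nonzero gain only in the weak-correlation Gaussian limit. For vector observations, (11) involves matrices of unbounded order. It would be of particular interest to extend (10) to correlations of arbitrary strength.

## APPENDIX

Throughout, $\varepsilon$ is small and $K$ denotes constants depending only on $N$ and $d$. We write $X_\ell\in\mathbb R^{nd}$ for the block at sensor $\ell$, and $X_{-\ell}$ for all the other blocks. Note that $n\theta_c\le K\varepsilon^2n$.

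### A. Proof of the Converse in (10)

A deterministic code with transcript $\Pi$ has rate $\theta_c-\Delta/n$, where
$$\Delta=E\,\mathrm{KL}\big(P_1^{X|\Pi}\|P_0^{X|\Pi}\big)\le n\theta_c.$$
Under $P_0$, the sensors are independent given $\Pi$. Hence
$$\Delta\ge\sum_\ell I(X_\ell;X_{<\ell}|\Pi),\qquad I(X_\ell;X_{-\ell}|\Pi)\le K\varepsilon^2n. \tag{A1}$$
Given $X_{-\ell}$, the transcript takes at most $D_\ell^n$ values. Therefore
$$h(X_\ell|\Pi)\ge\tfrac{nd}2\ln(2\pi e)-nR_\ell-K\varepsilon^2n. \tag{A2}$$

*1) Forward and backward innovations:* Choose a uniformly random ordering of the samples and a uniformly random position, and include both in all conditioning. Let $x_\ell$ be the sample of sensor $\ell$ at that position, and let $y_\ell=x_\ell\mathbb I\{|x_\ell|\le B\}$.

Let $\mathcal F_\ell$ be generated by $\Pi$ and the earlier samples of sensor $\ell$, and $\mathcal B_\ell$ by $\Pi$ and its later samples. Put
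$$\xi_\ell=y_\ell-E[y_\ell|\mathcal F_\ell],\qquad C_\ell=\operatorname{Cov}(y_\ell|\mathcal F_\ell).$$
Define $\zeta_\ell$ and $C'_\ell$ likewise with $\mathcal B_\ell$, and let
$$\gamma_{\ell j}=E\operatorname{Tr}(C_\ell H_{\ell j}C'_jH_{\ell j}^\top).$$
In this subsection, $O(\cdot)$ may depend on $B$, and $\delta_B$ denotes quantities that vanish as $B\to\infty$. Both are uniform over codes and small $\varepsilon$.

By (A1) and the chain rule, $I(x_\ell;X_{-\ell}|\mathcal F_\ell)\le K\varepsilon^2$, and likewise for $\mathcal B_\ell$. Pinsker's inequality gives the following property.

$(*)$ Adding data of other sensors to $\mathcal F_\ell$ or $\mathcal B_\ell$ changes the conditional mean of a bounded function of $x_\ell$ by $O(\varepsilon)$ in $L^2$.

*2) Their correlation:* Fix $j<\ell$. Let $\mathcal W$ be generated by $\mathcal F_\ell$, $\mathcal B_j$, and the data of the remaining sensors. Given $\mathcal W$, the chosen position is the only one at which two sensors are unobserved. By the product property, $(x_\ell,x_j)$ has a conditional density of the form
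$$\exp(x_\ell^\top Jx_j)\,f(x_\ell)\,g(x_j),\qquad J=\varepsilon H_{\ell j}+O(\varepsilon^2).$$

Take a conditionally independent copy, marked by tildes, and set
$$u=(y_\ell-\tilde y_\ell)^\top H_{\ell j}(y_j-\tilde y_j),\qquad v=(x_\ell-\tilde x_\ell)^\top J(x_j-\tilde x_j).$$
Exchanging $x_j$ and $\tilde x_j$ changes the signs of $u$ and $v$, and multiplies the density by $e^{-v}$. Each copy is marginally Gaussian. Hence Hölder's inequality and $|\tanh s-s|\le s^2$ give
$$Eu=E[u\tanh(v/2)]\ge\tfrac\varepsilon2Eu^2-\varepsilon\delta_B-O(\varepsilon^2).$$

Since $I(x_\ell;x_j|\mathcal W)\le K\varepsilon^2$, Pinsker's inequality and $(*)$ give $Eu^2=4\gamma_{\ell j}+O(\varepsilon)$. Also, $E[\xi_\ell|\mathcal W]$ and $E[\zeta_j|\mathcal W]$ are $O(\varepsilon)$ in $L^2$. Consequently,
$$E\,\xi_\ell^\top H_{\ell j}\zeta_j=\tfrac12Eu+O(\varepsilon^2)\ge\varepsilon(\gamma_{\ell j}-\delta_B)-O(\varepsilon^2).$$

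Let $w=\sum_{j<\ell}H_{\ell j}\zeta_j$. The variational formula, with test function $\varepsilon\xi_\ell^\top w$, yields
$$\tfrac1nI(X_\ell;X_{<\ell}|\Pi)=I(x_\ell;X_{<\ell}|\mathcal F_\ell)\ge\varepsilon E\xi_\ell^\top w-\tfrac{\varepsilon^2}2Ew^\top C_\ell w-O(\varepsilon^3).$$
Conditioning on $\mathcal B_j$ and $X_{-j}$ and using $(*)$ shows that $Ew^\top C_\ell w=\sum_{j<\ell}\gamma_{\ell j}+O(\varepsilon)$. Thus
$$\frac{2\Delta}{n\varepsilon^2}\ge\sum_{j<\ell}\gamma_{\ell j}-\delta_B-O(\varepsilon). \tag{A3}$$

*3) Reduction to fixed matrices:* By (A2), the chain rule, and the Gaussian entropy bound,
$$E\ln\det\operatorname{Cov}(x_\ell|\mathcal F_\ell)\ge-2R_\ell-K\varepsilon^2.$$
Truncation changes this covariance by at most $\delta_B$ in mean. Hence, for $0<\eta<1$,
$$E\ln\det(C_\ell+\eta I)\ge-2R_\ell-K\varepsilon^2-\delta_B/\eta. \tag{A4}$$

Reversal of the ordering shows that $C_\ell$ and $C_\ell'$ have the same law. Let $G_\ell$ be the Riemannian center of mass [17] of $C_\ell+\eta I$. Its defining property is that
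$$C_\ell+\eta I=G_\ell^{1/2}e^{Z_\ell}G_\ell^{1/2},\qquad Z_\ell=Z_\ell^\top,\quad EZ_\ell=0.$$
The same $G_\ell$ serves for $C'_\ell$. Thus $\ln\det G_\ell$ equals the left side of (A4). Since $e^Z\succeq I+Z$ and $EC_\ell\preceq I$, we also have $G_\ell\preceq(1+\eta)I$.

Expansion in the eigenbases of symmetric $Z$ and $Z'$ gives
$$\operatorname{Tr}(e^ZAe^{Z'}A^\top)\ge\operatorname{Tr}(AA^\top+ZAA^\top+AZ'A^\top).$$
Taking $A=G_\ell^{1/2}H_{\ell j}G_j^{1/2}$ and averaging, we get $\sum_{j<\ell}\gamma_{\ell j}\ge\Phi(G)-K\eta$.

Now let $\varepsilon\to0$, $B\to\infty$, and $\eta\to0$, in this order. Every limit point of $G$ lies in $\mathcal C_1$. The converse follows from (A3) and (3). $\square$

### B. Proof of the Converse in (11)

Without feedback, the sensors do not know when a test ends. We therefore bound the upper tail of the log-likelihood ratio as well as its mean. Let $n\ge\varepsilon^{-3}$, and let $\gamma$ denote a standard Gaussian law in dimension at most $Nnd$.

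*1) Preliminaries:* Call a law *strongly log-concave* if it has a log-concave density relative to $\gamma$. Write $\xi\preceq_{\rm cx}\gamma$ if $Ef(\xi)\le\int f\,d\gamma$ for all convex $f$. We use three known results.

a) A strongly log-concave law satisfies $\operatorname{Var}f\le E|\nabla f|^2$ [18]. In particular, its covariance is at most $I$.

b) If $E\,\mathrm{KL}(P_{Y|V}\|\gamma)\le\kappa$, then $Y$ can be coupled to a vector $G\sim\gamma$, independent of $V$, with $E|Y-G|^2\le2\kappa$. This is the transport inequality of [19], applied conditionally.

c) If $\xi\preceq_{\rm cx}\gamma$ takes finitely many values, there are strongly log-concave laws $\nu_\xi$ with mean $\xi$ and average $\gamma$. This is proved in [20, Prop. 3.3] for $s\xi$ with $s<1$. The case $s=1$ follows by a weak limit, since each $\nu_x$ is dominated by $\gamma/P\{\xi=x\}$.

If $\kappa\le K\varepsilon^2n$ in b) and $|\nabla g_v(y)|\le K|y|$, then a) and b) give $E|Y|^2\le Kn$ and
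$$E\Big|g_V(Y)-\int g_V\,d\gamma\Big|\le K\varepsilon n. \tag{A5}$$

**Lemma 3:** Let $U$ and $z$ be functions of $X$, and let $E\,\mathrm{KL}(P_{Y|U}\|\gamma)\le\kappa$. Then
$$I(X;Y|U)\ge E\langle z,Y\rangle-\tfrac12E|z|^2-\big(2\kappa\,E|E[z|U,Y]|^2\big)^{1/2}.$$

*Proof:* Take $G$ from b), conditionally independent of $X$ given $(U,Y)$. The variational formula gives
$$E\langle z,G\rangle-\tfrac12E|z|^2\le I(X;G|U)\le I(X;Y|U).$$
Apply the Cauchy–Schwarz inequality to $E\langle z,Y-G\rangle=E\langle E[z|U,Y],Y-G\rangle$. $\square$

**Lemma 4:** Let $\xi$ and a finite-valued $V$ be functions of the observations. Suppose that, under $P_0$, they are independent and $\xi\preceq_{\rm cx}\gamma$. Let $h_v$ and $\nabla h_v$ vanish at zero, with $\|\nabla^2h_v\|\le K$ and $\|\nabla^2h_v(y)\|_F\le K\varepsilon|y|$. Then $E_1|h_V(\xi)|\le K\varepsilon n$.

*Proof:* Let $m+r$ have a strongly log-concave law $\nu$ with mean $m$. For $0\le s\le1$, fact a) and $Er=0$ give
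$$|E\langle\nabla h_v(m+sr),r\rangle|\le\big(E\|\nabla^2h_v(m+sr)\|_F^2\;E|r|^2\big)^{1/2}.$$
Integrating over $s$, we get
$$\Big|\int h_v\,d\nu-h_v(m)\Big|\le K\varepsilon(|m|^2+n). \tag{A6}$$

Suppose first that $\xi$ is finite-valued, and draw $Y\sim\nu_\xi$ from c). Under $P_0$, the vector $Y$ is standard Gaussian and independent of $V$. Hence (A5) applies under $P_1$, and $E|\xi|^2\le E|Y|^2\le Kn$. Combining (A5) with (A6), for $\nu=\gamma$ and $\nu=\nu_\xi$, proves the claim.

In general, approximate $\xi$ by its $P_0$-conditional means on increasing finite partitions and use Fatou's lemma. $\square$

*2) Refining the messages:* Fix a deterministic block code without feedback. We first carry out a step similar in spirit to wringing. Among the finite-valued functions $U_\ell$ of $X_\ell$ that determine the original message $U_\ell^\circ$, choose one that minimizes, to within one,
$$E|X_\ell-E[X_\ell|U_\ell]|^2+\varepsilon^{-1}H(U_\ell|U_\ell^\circ).$$
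Then $H(U_\ell|U^\circ_\ell)\le K\varepsilon n$. Put $m_\ell=E[X_\ell|U_\ell]$. For any random variable $W$,
$$I(X_\ell;W)\le K\varepsilon^2n\quad\Longrightarrow\quad E\big|E[X_\ell-m_\ell|U_\ell,W]\big|^2\le K\varepsilon n. \tag{A7}$$
For finite-valued $W$, write $W=g(X_\ell,Z)$ by (2), compare $U_\ell$ with $(U_\ell,g(X_\ell,z))$, and average over $z$. Martingale convergence gives the general case.

By Jensen's inequality, $m_\ell\preceq_{\rm cx}\gamma$. Let $\nu_{U_\ell}$ be the law supplied by c), and let $C_\ell\preceq I$ be its covariance. Since $\nu_u\le\gamma/P\{U_\ell=u\}$, the Gaussian entropy bound gives
$$-\tfrac12\ln\det C_\ell\le-\ln P(U_\ell)+\tfrac12\Big|\int|y|^2d\nu_{U_\ell}-nd\Big|.$$
The last term has mean at most $K\sqrt n$. Also, $E(-\ln P(U^\circ_\ell)-nR_\ell)^+\le1$. Therefore
$$E\big(-\tfrac12\ln\det C_\ell-nR_\ell\big)^+\le K\varepsilon n.$$
Raise the eigenvalues of each $C_\ell$ until $C\in\mathcal C_n$. The trace increases by no more than the log determinant does, so
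$$E\big(\Phi(I-C)-F_{\rm nf}\big)^+\le K\varepsilon. \tag{A8}$$

*3) The mean log-likelihood ratio:* Fix $\ell\ge2$. Let $X,U,m$ collect $X_j,U_j,m_j$ for $j<\ell$, and put $x=X-m$. Write $T,V,t$ for $X_\ell,U_\ell,m_\ell$. With $A=[H_{\ell1},\dots,H_{\ell,\ell-1}]$, we have $E[X|T]=\varepsilon A^\top T$. Define
$$\iota_\ell=\ln\frac{P_1(U,V)}{P_1(U)P_1(V)},\qquad G_v(z)=\ln\int e^{\langle z,y\rangle}d\nu_v(y)-\tfrac12|z|^2,$$
$$B_V=A^\top(I-C_\ell)A,\qquad a=\varepsilon\langle Am,t\rangle,\qquad b=\tfrac{\varepsilon^2}2m^\top B_Vm.$$
Since the $\nu_v$ average to $\gamma$, we have $\beta:=E|A^\top t|^2=E\operatorname{Tr}B_V$. Let $\omega=\varepsilon^{5/2}n$.

The Hessian of $G_v$ is $C_v(z)-I$, where $C_v(z)$ is the covariance of $\nu_v$ tilted by $e^{\langle z,y\rangle}$. For symmetric $S$, the derivative of $\operatorname{Tr}(SC_v(z))$ in a unit direction $u$ is the covariance of $\langle u,y\rangle$ and $y^\top Sy$, with $y$ centered. By a), this is at most $2\|S\|_F$. Hence $\|C_v(z)-C_v(0)\|_F\le2|z|$.

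Under $P_0$, both $m$ and $x/2$ are dominated by $\gamma$ in convex order. Lemma 4, applied to the Taylor remainder of $\varepsilon^{-2}G_v(\lambda\varepsilon A\,\cdot)$, gives for $1\le\lambda\le2$
$$E\big|G_V(\lambda\varepsilon Am)-\lambda a+\lambda^2b\big|\le K\varepsilon^3n, \tag{A9}$$
$$E\big|G_V(\varepsilon Ax)-\varepsilon\langle Ax,t\rangle+\tfrac{\varepsilon^2}2x^\top B_Vx\big|\le K\varepsilon^3n. \tag{A10}$$

Apply Lemma 3 to $I(T;X|V)$ with $z=\varepsilon A^\top(T-t)$. By (A7),
$$I(T;X|V)\ge\tfrac{\varepsilon^2}2E|A^\top(T-t)|^2-K\omega.$$
Since $I(X;T)\le\frac{\varepsilon^2}2\|A\|_F^2+K\varepsilon^3n$, subtraction gives
$$I(X;V)\le\tfrac{\varepsilon^2}2\beta+K\omega. \tag{A11}$$

Next let $z=\varepsilon Ax$. Given the observations, draw $Y$ from $\nu_V$ tilted by $e^{\langle z,y\rangle}$. The mean divergence of this tilt from $\nu_V$ is
$$k=E\big[\langle z,Y\rangle-\tfrac12|z|^2-G_V(z)\big]\le\tfrac12E|z|^2.$$
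Data processing gives $E\,\mathrm{KL}(P_{Y|X}\|\gamma)\le I(X;V)+k\le K\varepsilon^2n$. The same bound follows for $I(X;Y)$ and for $E\,\mathrm{KL}(P_{Y|U}\|\gamma)$.

For each $j<\ell$, apply (A7) with $W$ consisting of $Y$ and the other blocks in $X$. This gives $E|E[x|U,Y]|^2\le K\varepsilon n$. Lemma 3 and the inequality $I(X;Y|U)\le I(X;V|U)+k$ now yield
$$I(X;V|U)\ge E\,G_V(\varepsilon Ax)-K\omega. \tag{A12}$$

We evaluate the right side by (A10). First, $\varepsilon E\langle Ax,t\rangle=\varepsilon^2\beta-Ea$. Second,
$$x^\top B_Vx=X^\top B_VX-m^\top B_Vm-2m^\top B_Vx.$$
By (A5), $|EX^\top B_VX-\beta|\le K\varepsilon n$. By (A7), $|Em^\top B_Vx|\le K\varepsilon^{1/2}n$. Subtracting (A12) from (A11), we obtain
$$E\iota_\ell=I(U;V)\le E(a-b)+K\omega. \tag{A13}$$

*4) The upper tail:* For every $z$, we have $\sum_vP(v)e^{G_v(z)}=1$. Hence $E\exp\{G_V(\lambda\varepsilon Am)-\iota_\ell\}\le1$, and (A9) gives
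$$E(\lambda a-\lambda^2b-\iota_\ell)^+\le K\omega.$$
For $\lambda=1$, this and (A13) imply $E|\iota_\ell-a+b|\le K\omega$. For $\lambda=1+s$, it then implies
$$s\,E(a-2b-sb)^+\le K\omega.$$
Now write
$$\iota_\ell-b=(\iota_\ell-a+b)+(a-2b-sb)+sb.$$
Since $b\ge0$ and $Eb\le K\varepsilon^2n$, the choice $s=\varepsilon^{1/4}$ gives $E(\iota_\ell-b)^+\le K\varepsilon^{9/4}n$.

Draw $Y\sim\bigotimes_{j<\ell}\nu_{U_j}$, apply (A5) to $y^\top B_Vy$, and condition on $(U,V)$. This gives
$$E\Big|m^\top B_Vm-\sum_{j<\ell}\operatorname{Tr}\big((I-C_\ell)H_{\ell j}(I-C_j)H_{\ell j}^\top\big)\Big|\le K\varepsilon n.$$
The log-likelihood ratio of all the refined messages is $\iota=\sum_\ell\iota_\ell$. Summing over $\ell$ and using (A8), we get
$$E\big(\iota-n\varepsilon^2F_{\rm nf}/2\big)^+\le K\varepsilon^{9/4}n.$$
Put $\theta'=\varepsilon^2(F_{\rm nf}/2+\varepsilon^{1/8})$ and $\eta=K\varepsilon^{1/8}$. By Markov's inequality, every event $\mathcal A$ determined by the original messages satisfies
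$$P_1(\mathcal A)\le\eta+e^{n\theta'}P_0(\mathcal A). \tag{A14}$$

*5) The delay:* Take a policy without feedback with $P_{\rm FA}\le\alpha$. Fix $k\ge1$ and $0<\delta<1$. By (1),
$$P_0\{\tau<k+n\}\le\alpha e^{(k+n)\bar\rho}.$$
Given the seed and the first $k-1$ observations, the next $n$ messages form a block code. Apply (A14) with $n=\lfloor(1-\delta)|\ln\alpha|/(\theta'+\bar\rho)\rfloor$ and average. As $\alpha\to0$,
$$\mathsf P\{\tau<k+n\mid\Gamma=k\}\le\eta+o(1).$$
By the law of large numbers for $L$, the same statement holds with $\eta$ replaced by zero and $\theta'$ replaced by $\theta''=\max\{\theta',2\theta_c\}$.

Averaging over $k$ with Fatou's lemma and letting $\delta\to0$, we obtain
$$\liminf_{\alpha\to0}\frac{E^*_{\rm DD}(\alpha)}{|\ln\alpha|}\ge\frac{1-\eta}{\theta'+\bar\rho}+\frac\eta{\theta''+\bar\rho}\ge\frac1{\theta'+\eta\theta''+\bar\rho}.$$
Thus $\theta^+_{\rm nf}\le\varepsilon^2(F_{\rm nf}/2+K\varepsilon^{1/8})$ for every $\rho$. $\square$
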